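# When Are Spectral Filters Necessary for Kernel Interpolation on Spheres? A Sharp Threshold for Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel interpolation is known to fit noisy data poorly on quasi-uniform and on random nodes, and spectral filters were introduced to repair this. We ask whether a filter is still needed when the nodes may be placed anywhere. For Matérn-type kernels with native space $H^\gamma(\mathbb S^d)$, $d\ge2$, we give a complete answer. Our main result is an obstruction that holds for every point set. On $\mathbb S^2$, with any such kernel smoother than the Laplace kernel, that is, for $\gamma>3/2$, interpolation misses the minimax rate by at least a power of $\log n$. The proof shows that a stable interpolation process forces its nodes to fill curves, and that curves on a surface leak noise at every scale. Matching constructions show that the best nodes lose at most a power of $\log n$, and lose nothing in order if $\gamma\le3/2$ or $d\ge3$.

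**Key words.** Kernel interpolation, spectral filter, noisy data, power function, sphere

**MSC codes.** 41A05, 41A25, 62G08, 65D12

## 1. Introduction

Geomagnetic surveys, climate records and panoramic images all lead to the recovery of a function on a sphere from inexact point values. Kernel interpolation (KI) is a natural tool for this task. It accepts arbitrary nodes, reduces to one linear system, and is optimally accurate for exact data.

Its weakness is that it reproduces the noise. Liu, Wang, Wang and Lin [1] observed that the error of KI does not decrease on growing spherical designs, and that it deteriorates further when the nodes are multiplied by rotations. They proposed weighted spectral filters as a remedy. On $n$ quasi-uniform nodes, these filters recover a function of Sobolev smoothness $s$ with squared error of the minimax order $n^{-2s/(2s+d)}$; see also [2].

This leaves a basic question open. Is the failure caused by interpolation itself, or by the nodes on which it has been examined? The negative results we know of [3–9] assume quasi-uniform, gridded or independent random nodes. They do not exclude a clustered or fractal arrangement on which the interpolant averages the noise by itself.

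There are three difficulties in treating all point sets. First, no separation is available, so the usual inverse inequalities and bounds for Lagrange functions cannot be used. Second, ill-conditioning proves nothing: we shall see that KI can be rate optimal on nodes whose separation is arbitrarily small. Third, the obstruction disappears for rough kernels and in higher dimensions, so the proof must detect both thresholds.

Our approach rests on an identity that expresses the derivative of the power function along a vector field as a sum over the nodes. If KI is nearly as stable as a filter, this identity produces a continuously differentiable function that vanishes at the nodes and has a sizeable gradient at one of them. Applied again along the level curves of that function, it shows that the nodes fill an arc without appreciable gaps. On a surface, each dyadic distance from such an arc then contributes the same amount to a lower bound for the variance. The contributions are as follows.

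- **Methodology novelty:** We deduce the geometry of an arbitrary node set from the stability of its interpolant. The tools are the identity just described, a weighted positivity inequality for the fractional Laplacian, and a packing bound for the variance.
- **Theoretical novelty:** For Matérn-type kernels and $d\ge2$, some choice of nodes makes KI rate optimal if and only if $d\ge3$ or $\gamma\le3/2$. In the remaining case, the loss lies between two positive powers of $\log n$.
- **Application guidance:** On $\mathbb S^2$, no sampling plan can fully replace a filter for thin-plate splines or the smoother Matérn kernels. A grid with many more longitudes than latitudes comes within a logarithm of doing so.

Section 2 introduces the setting and two families of nodes. Section 3 states the results and compares them with earlier work. Section 4 contains the proofs.

## 2. Kernel Interpolation with Freely Chosen Nodes

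### 2.1. Kernel interpolation on the sphere

Let $d\ge2$. Write $\|\cdot\|$ for the $L^2$ norm with respect to the normalized surface measure $\omega$, and $\Pi_k$ for the projection onto spherical harmonics of degree $k$. For $0<t\le1$ put
$$\|f\|_{r,t}^2=\sum_{k\ge0}(k+1/t)^{2r}\|\Pi_kf\|^2,\qquad \|f\|_{H^r}=\|f\|_{r,1}.$$
Let $\phi(x\cdot y)$ be the kernel of $\sum_k\hat\phi_k\Pi_k$. Throughout, we assume that
$$\hat\phi_k>0,\qquad \hat\phi_k=c_\phi\Big(k+\frac{d-1}2\Big)^{-2\gamma}\big(1+O(k^{-2})\big),\qquad \nu:=\gamma-\frac d2>0. \tag{2.1}$$
The native norm $\|f\|_\phi^2=\sum_k\hat\phi_k^{-1}\|\Pi_kf\|^2$ is then equivalent to the $H^\gamma$ norm.

Condition (2.1) covers the kernels of $(c^2-\Delta)^{-\gamma}$, restrictions of Euclidean Matérn kernels, and surface splines made positive definite by adding a polynomial. The Laplace kernel $e^{-|x-y|}$ has $\nu=1/2$, and the thin-plate spline has $\nu=1$.

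For a set $\Lambda=\{x_1,\dots,x_n\}$ of distinct nodes, let $h_\Lambda$ be the mesh norm and $q_\Lambda$ the separation radius. Write $\phi_x=\phi(x\,\cdot)$. Let $u_i\in\operatorname{span}\{\phi_{x_j}\}$ be the Lagrange functions, so that $u_i(x_j)=\delta_{ij}$. The operator $I_\Lambda f=\sum_if(x_i)u_i$ is an orthogonal projection in the native space. The data and the KI estimator are
$$y_i=f^*(x_i)+\varepsilon_i,\qquad f_D=\sum_iy_iu_i,$$
where the $\varepsilon_i$ are uncorrelated, with mean zero and variance $\sigma^2>0$.

Following the decomposition in [1], define the *fitting error* and the *stability error* by
$$\mathcal F_s(\Lambda)=\sup_{\|f\|_{H^s}\le1}\|f-I_\Lambda f\|,\qquad \mathcal S(\Lambda)=\int V\,d\omega,\quad V=\sum_iu_i^2.$$
For $s>d/2$ we then have
$$\mathcal R_s(\Lambda):=\sup_{\|f^*\|_{H^s}\le1}\mathbb E\|f_D-f^*\|^2=\mathcal F_s(\Lambda)^2+\sigma^2\mathcal S(\Lambda). \tag{2.2}$$

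The number $N_\Lambda=nh_\Lambda^d$ measures how many nodes are spent per cell of the resolution $h_\Lambda$. Perfect averaging within cells would give $\mathcal S\asymp1/N_\Lambda$.

Constants in $\lesssim$ and $\asymp$ may depend on $d$, $\phi$ and fixed exponents, but never on the nodes.

### 2.2. Two families of nodes

The following sets will show that our lower bound has the right form and the right range.

**Ring grids.** Let $R_\theta$ rotate the first two coordinates, and let $0<h\le1/2$ and $m\ge1/h$. Choose a maximal $h$-separated family $z_a=(\rho_a,0,z_a')$ among the points of $\mathbb S^d$ of this form with $\rho_a\ge h$. Put
$$\Lambda_{h,m}=\{x_{a,l}=R_{2\pi l/m}z_a:\ 0\le l<m\}.$$
This set has $\asymp mh^{1-d}$ nodes and mesh norm $O(h)$. For $d=2$ it is a latitude–longitude grid.

**Polygon clusters.** Let $Z$ be a maximal $h$-separated subset of $\mathbb S^2$, and let $m\ge3$. Replace each $z\in Z$ by the vertices of a regular $m$-gon on the sphere around $z$, with Euclidean circumradius $\epsilon$. The resulting set $Z_{m,\epsilon}$ has $\asymp mh^{-2}$ nodes.

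## 3. Theoretical Verifications

### 3.1. Approximation rate analysis

Our main theorem says that perfect averaging is impossible on $\mathbb S^2$.

**Theorem 3.1.** *Let $d=2$ and $\gamma>3/2$. There are $h_0,c,\kappa>0$, depending only on $\phi$, such that every finite set $\Lambda\subset\mathbb S^2$ with $h_\Lambda\le h_0$ satisfies*
$$\mathcal S(\Lambda)\ge c\,\frac{\log^\kappa(2+N_\Lambda)}{N_\Lambda}.$$

No separation, density or randomness is assumed. One ingredient of the proof holds in all dimensions and is of independent use.

**Theorem 3.2.** *For $1\le k\le n=|\Lambda|$, let $e_k$ be the largest $t\le1$ such that $\Lambda$ contains $k$ points with mutual distances at least $t$. Then*
$$\mathcal S(\Lambda)\gtrsim\frac1n\sum_{k=1}^nk\,e_k^d. \tag{3.1}$$
*In particular, $\mathcal S(\Lambda)\gtrsim1/N_\Lambda$, and $\mathcal S(\Lambda)\gtrsim(q_\Lambda/h_\Lambda)^{d/2}$ if $n\ge2$.*

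Thus an unbounded mesh ratio is necessary for KI to remove noise. Inequality (3.1) also explains the role of dimension two. Nodes that fill a curve have $e_k\asymp1/k$, and for $d\ge2$ the series $\sum k^{1-d}$ diverges only when $d=2$.

The next theorem provides the converse estimates.

**Theorem 3.3.** *Let $d/2<s\le2\gamma$, and let $h$ be sufficiently small.*

*(i) Ring grids satisfy $\mathcal F_s(\Lambda_{h,m})\lesssim h^s$ and*
$$\mathcal S(\Lambda_{h,m})\lesssim\begin{cases}(mh)^{-1}\log(2+mh),&d=2,\\ (mh)^{-1},&d\ge3.\end{cases}$$

*(ii) Let $d=2$ and $\gamma\le3/2$. If $\epsilon$ is small enough in terms of $Z$, $m$ and $s$, then $\mathcal F_s(Z_{m,\epsilon})\lesssim h^s$ and $\mathcal S(Z_{m,\epsilon})\lesssim1/m$.*

Together these results decide when the choice of nodes can replace a filter.

**Corollary 3.4.** *Fix $\sigma>0$ and $d/2<s\le2\gamma$, and put $\mathcal R_n=\inf_{|\Lambda|\le n}\mathcal R_s(\Lambda)$. As $n\to\infty$,*
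$$\mathcal R_n\asymp n^{-\frac{2s}{2s+d}}\qquad\text{if }d\ge3\text{ or }\gamma\le3/2,$$
*whereas*
$$\Big(\frac{\log^\kappa n}{n}\Big)^{\frac s{s+1}}\lesssim\mathcal R_n\lesssim\Big(\frac{\log n}{n}\Big)^{\frac s{s+1}}\qquad\text{if }d=2\text{ and }\gamma>3/2.$$
*Here the constants also depend on $\sigma$.*

For Gaussian noise, no estimator on any $n$ nodes improves on the order $n^{-2s/(2s+d)}$; this is [10, Theorem 1.3] applied in a chart. Weighted filters attain that order [1, 2]. In the second case of the corollary, KI on its best nodes is therefore worse than a filter on ordinary nodes by an unbounded factor.

We do not determine the exact power of the logarithm. The constructions are tuned to $s$ and assume exact node positions and exact arithmetic. Condition (2.1) is also stronger than $\hat\phi_k\asymp(1+k)^{-2\gamma}$, and we make no claim for the compactly supported kernel used in the experiments of [1].

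### 3.2. Related work

Schaback's uncertainty relation [11] shows that accuracy forces ill-conditioning. De Marchi and Schaback [12] showed that KI on well-distributed nodes is nevertheless a bounded map from data to functions. Boundedness does not give noise reduction, and Lin, Sun and Wang [3] proved inconsistency in the native norm on quasi-uniform spherical nodes. Their result motivates [1]. Theorem 3.2 gives an $L^2$ bound for all nodes, and Theorem 3.1 remains effective when the mesh ratio is arbitrarily large.

In learning theory, inconsistency in fixed dimension was proved by Rakhlin and Zhai [4] for the Laplace kernel, by Buchholz [5] for a range of Sobolev kernels, and by Beaglehole, Belkin and Pandit [6] on grids. Haas, Holzmüller, von Luxburg and Steinwart [7] treated Sobolev kernels of every order on spheres, with independent nodes whose density is bounded above and below. Further extensions appear in [8, 9]. In [7], consistency is restored by changing the kernel with $n$. Here the kernel is fixed and the nodes are optimized. By Theorem 3.3, inconsistency is then false, so a different kind of lower bound is required.

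Several of our techniques have classical origins. Testing an equation against a directional derivative of its solution is the Rellich–Pohozaev method; see [13] for fractional operators. The accompanying cancellation is of Kato–Ponce type [14]. Weighted positivity as a route to regularity on arbitrary domains is due to Maz'ya; see [15], and [16] for the fractional Laplacian. We prove the versions needed here. The upper bound uses finite propagation speed [17] and an absorption argument in the manner of Schatz [18].

## 4. Proofs

### 4.1. Preliminaries

We use four standard facts.

- **(P1)** If $r>d/2$ and $f|_\Lambda=0$, then $\|f\|\lesssim h_\Lambda^r\|f\|_{H^r}$ [19, 20].
- **(P2)** The bound $\mathcal F_s(\Lambda)\lesssim h_\Lambda^s$ holds for every $\Lambda$ if $\gamma\le s\le2\gamma$. This follows from (P1), orthogonality and operator interpolation. It also holds for $d/2<s<\gamma$ if the mesh ratio is bounded [19, Theorem 5.5].
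- **(P3)** If $Z$ is $t$-separated, $t\le1$ and $r>d/2$, then $t^d\sum_{z\in Z}|f(z)|^2\lesssim\|f\|^2+t^{2r}\|f\|_{H^r}^2$. This is the Sobolev embedding on disjoint caps.
- **(P4)** If $r\ge0$ and $\|\nabla^if\|\le Bt^{-i}$ for $0\le i\le\lceil r\rceil$, then $\|f\|_{r,t}\lesssim Bt^{-r}$.

When $d=2$, let $A=(-\Delta)^\gamma$ on $\mathbb R^2$, and let $\Phi$ be its radial fundamental solution. It is a multiple of $|y|^{2\nu}$, or of $|y|^{2\nu}\log|y|$ if $\nu$ is an integer.

For $k>\nu$, the spherical coefficients of $\Phi(|x-y|)$ are a fixed positive multiple of $\Gamma(k-\nu)/\Gamma(k+\nu+2)$ [21]. Multiplying $\phi$ by a positive constant does not change KI. By (2.1), we may therefore assume that the coefficients of $\phi(x\cdot y)-\Phi(|x-y|)$ are $O(k^{-2\gamma-2})$. This difference is then of class $C^2$.

**Lemma 4.1.** *Let $d=2$. Fix a smooth $\chi_0$ equal to one on $[0,1/4]$ and to zero on $[1/2,\infty)$. For small $h$, the kernel*
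$$\psi(x\cdot y)=h^{2\nu}\Phi(|x-y|/h)\,\chi_0(|x-y|/h)$$
*satisfies $|\hat\phi_k-\hat\psi_k|\lesssim\hat\phi_k(1+kh)^{-2}$.*

*Proof.* If $kh\le1$, use $|\hat\psi_k|\le\|\psi_x\|_{L^1}\lesssim h^{2\gamma}\lesssim\hat\phi_k$.

If $kh>1$, then $k>\nu$, so $h^{2\nu}\Phi(|x-y|/h)$ and $\Phi(|x-y|)$ have the same $k$th coefficient. The part removed by the cutoff is smooth. For an integer $q\ge\gamma+1$, its image under $\Delta^q$ has $L^1$ norm $O(h^{2\gamma-2q})$. Its $k$th coefficient is therefore $O(k^{-2\gamma}(kh)^{-2})$. ∎

### 4.2. Proof of Theorem 3.2

The quantity $\mathcal S$ is the sum of the squared singular values of the map $y\mapsto\sum_iy_iu_i$ from $\ell^2$ to $L^2$.

Fix $k$, put $t=e_k$, and choose $k$ nodes that are $t$-separated. The open caps of radius $t/2$ around them are disjoint. At least $\lceil k/2\rceil$ of these caps contain at most $2n/k$ nodes. In each such cap take a standard bump $0\le b_z\le1$ with $b_z(z)=1$.

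For $f=\sum_zc_zb_z$ and $y=f|_\Lambda$, we have
$$|y|^2\le\frac{2n}k|c|^2,\qquad \|I_\Lambda f\|_{H^\gamma}^2\lesssim\|f\|_{H^\gamma}^2\lesssim t^{-2\nu}|c|^2.$$
Apply (P3) to $I_\Lambda f$ at the centres, with scale $\epsilon t$. This gives
$$|c|^2\lesssim(\epsilon t)^{-d}\|I_\Lambda f\|^2+\epsilon^{2\nu}|c|^2.$$
A small fixed $\epsilon$ yields $\|I_\Lambda f\|^2\gtrsim(kt^d/n)|y|^2$ on a space of dimension at least $\lceil k/2\rceil$. Hence the squared singular value of index $\lceil k/2\rceil$ is $\gtrsim ke_k^d/n$. Summing over $k$ proves (3.1).

In particular, if $\Lambda$ contains $k$ nodes that are $t$-separated, with $t\le1$, then
$$\mathcal S\gtrsim k^2t^d/n. \tag{4.1}$$
A maximal $\min(h_\Lambda,1)$-separated subset of $\Lambda$ has $\gtrsim h_\Lambda^{-d}$ points, so $\mathcal S\gtrsim1/N_\Lambda$. Using all the nodes gives $\mathcal S\gtrsim nq_\Lambda^d$. The geometric mean of these two bounds is the last assertion. ∎

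### 4.3. A planar representation of the power function

In this subsection and the next, $d=2$, $\nu>1/2$, $h=h_\Lambda$ is small, and $N=nh^2$. Let
$$G_x=\phi_x-\sum_iu_i(x)\phi_{x_i},\qquad P(x)=\sup\{|f(x)|:\ f|_\Lambda=0,\ \|f\|_\phi\le1\}.$$
The kernel $G_x(y)$ is symmetric and vanishes for $y\in\Lambda$. Moreover, $P(x)^2=G_x(x)=\|G_x\|_\phi^2$. Since $2\nu>1$, this kernel is jointly $C^1$.

Fix a node. Let $\pi:\mathbb R^2\to\mathbb S^2$ be the stereographic chart that sends $0$ to this node, scaled so that
$$|\pi x-\pi y|=h\,j(x)j(y)|x-y|,\qquad j(x)=(1+h^2|x|^2/4)^{-1/2}. \tag{4.2}$$
Write $B_r$ for the disc of radius $r$ about $0$, and put $E=\pi^{-1}(\Lambda)$. We call $\pi(B_9)$ a *cell*, and assume in this subsection that it contains $O(N)$ nodes. Define
$$g_x(y)=\frac{G_{\pi x}(\pi y)}{(h\,j(x)j(y))^{2\nu}},\qquad p(x)=g_x(x)^{1/2},\qquad W(x)=1+\sqrt{NV(\pi x)}.$$

**Lemma 4.2.** *For $x\in B_4$ there is a measure $\mu_x=\delta_x-\sum_{z\in E\cap B_9}a_z(x)\delta_z$ such that*
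$$g_x=\Phi*\mu_x+r_x\ \text{ on }B_7,\qquad \|\mu_x\|_{H^{-\gamma}}+\|r_x\|_{H^{\gamma+2}(B_7)}\lesssim p(x), \tag{4.3}$$
$$\sum_za_z(x)^2\lesssim W(x)^2/N,\qquad \|\mu_x\|_{TV}\lesssim W(x). \tag{4.4}$$
*Furthermore,*
$$\operatorname{dist}(x,E)^\nu\lesssim p(x)\lesssim\operatorname{dist}(x,E)^{1/2}\lesssim1, \tag{4.5}$$
*and $p(x)\asymp\operatorname{dist}(x,E)^\nu$ if $\nu<1$.*

*Proof.* A change of variables and interpolation give $\|f\circ\pi\|_{H^r(B_{10})}\lesssim h^{r-1}\|f\|_{r,h}$ for $r\ge0$. The reverse inequality holds for $f$ supported in the cell.

The lower bound in (4.5) follows by inserting a bump in the definition of $P$. For the upper bounds, (P1) shows that every competitor in that definition has $\|f\|_{\gamma,h}\lesssim1$. Now use the embeddings $H^\gamma\subset C^{1/2}$ and, when $\nu<1$, $H^\gamma\subset C^\nu$.

Choose $\zeta\in C_c^\infty(B_9)$ equal to one on $B_8$. For $\pi z=x_i$ put
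$$a_z(x)=\zeta(z)\,(j(z)/j(x))^{2\nu}u_i(\pi x).$$
Then (4.4) follows from the definition of $W$ and the Cauchy–Schwarz inequality. Apply $|f(\pi x)-I_\Lambda f(\pi x)|\le P(\pi x)\|f\|_\phi$ to functions supported in the cell. This gives $\|\mu_x\|_{H^{-\gamma}}\lesssim h^{-\nu}P(\pi x)\asymp p(x)$.

Replace $\phi$ by $\psi$ in the definition of $G_{\pi x}$, keeping the coefficients $u_i(\pi x)$. By Lemma 4.1 and (P1), the change has $\|\cdot\|_{\gamma+2,h}$ norm at most
$$Ch^{-2}\|G_{\pi x}\|_{\gamma,h}\lesssim h^{-2}P(\pi x).$$
Its contribution to $g_x$ is thus $O(p(x))$ in $H^{\gamma+2}(B_7)$. On $\pi(B_7)$, the sum of translates of $\psi$ involves only centres in $\pi(B_8)$. Finally, (4.2) shows that
$$(h\,j(y)j(z))^{-2\nu}\psi(\pi y\cdot\pi z)-\Phi(y-z)$$
is smooth on $B_{10}\times B_{10}$, uniformly in $h$. Its action on $\mu_x$ is $O(p(x))$ in $H^{\gamma+2}(B_7)$. This proves (4.3). ∎

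By symmetry, $\nabla p^2(x)=2\nabla g_x(x)$. Hence every continuous vector field $X$ satisfies
$$\tfrac12X(x)\cdot\nabla p^2(x)=Q_x(X)+\sum_za_z(x)\,X(z)\cdot\nabla g_x(z),\qquad Q_x(X):=\langle\mu_x,X\cdot\nabla g_x\rangle. \tag{4.6}$$

We must bound $Q_x$ for fields that are singular at the nodes. For $\nu<1$ this requires a weighted inequality. Using a smooth dyadic partition of unity on $\mathbb R^2\setminus\{0\}$, write $v=\sum_{t\in2^{\mathbb Z}}v_t$, where $v_t$ is supported in $t/2\le|y|\le2t$.

**Lemma 4.3.** *Let $1/2<\nu<1$ and $0<b<2-2\nu$. Let $v\in H^{\gamma+1/2}(\mathbb R^2)$ be real and compactly supported, with $v(0)=0$. Then*
$$\mathcal E(v):=\sum_tt^{-b}\|A^{1/2}v_t\|_{L^2}^2\lesssim\sum_t\langle Av,|y|^{-b}v_t\rangle<\infty. \tag{4.7}$$
*If $Y$ is a smooth vector field that vanishes near $0$ and satisfies $|\nabla^iY|\le C_i|y|^{1-b-i}$ for all $i$, then*
$$|\langle Av,Y\cdot\nabla v\rangle|\lesssim\mathcal E(v). \tag{4.8}$$

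*Proof.* Put $\epsilon_t=t^{-b/2}\|A^{1/2}v_t\|_{L^2}$. Since $\gamma+1/2>2$, we have $v\in C^1\cap H^2$. The functions $v(t\,\cdot)/t$ are therefore bounded in $H^2$ on a fixed annulus as $t\to0$. Thus $\epsilon_t=O(t^{1-\nu-b/2})$, and $\mathcal E(v)$ is finite.

*Continuity of the forms.* Off the diagonal, the kernel of $A$ is a multiple of $|y-y'|^{-2-2\gamma}$. Poincaré's inequality gives
$$\|v_t\|_{L^1}+t\|\nabla v_t\|_{L^1}\lesssim t^{1+\gamma+b/2}\epsilon_t.$$
Let $L$ be either multiplication by $|y|^{-b}$ or $Y\cdot\nabla$. For $t'\le t/8$ we obtain
$$|\langle Av_t,Lv_{t'}\rangle|+|\langle Av_{t'},Lv_t\rangle|\lesssim(t'/t)^{1+\gamma-b/2}\epsilon_t\epsilon_{t'}.$$

For comparable $t$ and $t'$, rescale to $t=1$ and cut the coefficients of $L$ off outside the two annuli. When $L$ is multiplication, each pairing is $O(\epsilon_t\epsilon_{t'})$. When $L=Y\cdot\nabla$, their sum is $O(\epsilon_t\epsilon_{t'})$, because
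$$AL+L^*A=[A,Y]\cdot\nabla-(\operatorname{div}Y)A$$
maps $H^\gamma$ to $H^{-\gamma}$. Summation proves (4.8). It also shows that the form in (4.7) is continuous with respect to $\mathcal E^{1/2}$. By density, it suffices to prove (4.7) for $v\in C_c^\infty(\mathbb R^2\setminus\{0\})$.

*Positivity.* Put $\alpha=\nu+b/2\in(\nu,1)$, and write $v(e^{\tau+i\vartheta})=e^{\alpha\tau}f(\tau,\vartheta)$. By scaling, $\mathcal E(v)\asymp\|f\|^2_{H^\gamma(\mathbb R\times\mathbb T)}$.

The formula for Fourier transforms of homogeneous functions [22, Chapter IV], continued analytically, gives
$$A(r^ze^{\pm ik\vartheta})=c_k(z)\,r^{z-2\gamma}e^{\pm ik\vartheta}\qquad(r>0,\ k\ge0,\ \operatorname{Re}z=\alpha),$$
where
$$c_k(z)=4^\gamma R\Big(\frac{k-z}2\Big)R\Big(\frac{k+z}2-\nu\Big),\qquad R(y)=\frac{\Gamma(y+\gamma)}{\Gamma(y)}.$$
By Plancherel's theorem in $(\tau,\vartheta)$, it remains to prove that
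$$\operatorname{Re}c_k(\alpha+2i\eta)\gtrsim(1+k+|\eta|)^{2\gamma}. \tag{4.9}$$

Put $y_1=(k-\alpha)/2$ and $y_2=(k+\alpha)/2-\nu$. Then $0<y_2-y_1<1/2$ and
$$c_k=4^\gamma\,\overline{R(y_1+i\eta)}\,R(y_2+i\eta).$$
The interval $J=[y_1,y_2]$ lies in $[(1-\alpha)/2,\infty)$ if $k\ge1$, and in $(-1/2,1/2-\nu)$ if $k=0$. It stays away from the zeros and poles of $R$. Stirling's formula therefore gives $|c_k|\asymp(1+k+|\eta|)^{2\gamma}$.

To estimate the argument we may take $\eta>0$. With $\varpi(y)=\eta/(y^2+\eta^2)$, the series for $R'/R$ gives
$$-\arg c_k=\int_J\sum_{i\ge0}\big(\varpi(y+i)-\varpi(y+i+\gamma)\big)\,dy.$$
Since $1<\gamma<2$ and $\varpi$ decreases on $(0,\infty)$, the sum lies between $0$ and $\varpi(y)+\varpi(y+1)$.

The sets $\{|y|:y\in J\}$ and $J+1$ are disjoint; for $k=0$ they lie on opposite sides of $1/2$. Their union has length at most one and lies in $[c,\infty)$ for a fixed $c>0$. Hence
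$$|\arg c_k|\le\min\{\arctan(\eta/c),\,1/\eta\}.$$
This is uniformly smaller than a right angle, which proves (4.9). ∎

Fix $\chi\in C_c^\infty(B_5)$ equal to one on $B_4$, and write $\nabla^\perp=(\partial_2,-\partial_1)$.

**Lemma 4.4.** *Let $x\in B_4\setminus E$, and abbreviate $p=p(x)$ and $W=W(x)$.*

*(a) If $X$ is supported in $B_5$, then $|Q_x(X)|\lesssim\|X\|_{H^{\gamma+1}}p^2$.*

*(b) Put $\iota=\max\{0,2/\nu-2\}$. For each fixed small $\epsilon>0$ and every $z\in E\cap B_9$,*
$$|Q_x(\chi\nabla^\perp\Phi(\cdot-z))|\lesssim(W/p)^\epsilon p^{2-\iota}.$$

*Proof.* Let $\Psi$ be $\Phi$ times a radial cutoff equal to one on $B_{16}$. Then $\Phi*\mu_x=\Psi*\mu_x$ on $B_7$. With $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, we have $|\nabla^i\hat\Psi(\xi)|\lesssim\langle\xi\rangle^{-2\gamma-i}$.

Since $\nabla\Psi$ is odd, symmetrization gives
$$|\langle\mu_x,X\cdot\nabla\Psi*\mu_x\rangle|\lesssim\iint|\hat X(\eta-\xi)|\,|\xi\hat\Psi(\xi)-\eta\hat\Psi(\eta)|\,|\hat\mu_x(\xi)\hat\mu_x(\eta)|\,d\xi\,d\eta.$$
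For small $\lambda\ge0$, regard the right side as a quadratic form in $\langle\xi\rangle^{\lambda-\gamma}|\hat\mu_x(\xi)|$. By symmetry assume $|\xi|\le|\eta|$, and put $\zeta=\eta-\xi$. Up to a constant, the kernel of this form is at most
$$|\hat X(\zeta)|\langle\zeta\rangle^{1-2\lambda}\quad\text{if }|\zeta|\le\langle\xi\rangle/2,\qquad |\hat X(\zeta)|\langle\zeta\rangle^{\gamma-\lambda}\langle\xi\rangle^{1-\gamma-\lambda}\quad\text{otherwise}.$$

Estimate the first part by Young's inequality and the second by its Hilbert–Schmidt norm. The form then has norm $O(\|X\|_{H^{\gamma+1}})$ if $\lambda=0$. It has norm $O(\|X\|_{H^{\gamma-\lambda}})$ if $\lambda>0$ and $\gamma\ge2$. Since $H^{\gamma-\lambda}$ is an algebra, we also have
$$|\langle\mu_x,X\cdot\nabla r_x\rangle|\lesssim\|\mu_x\|_{H^{\lambda-\gamma}}\|X\|_{H^{\gamma-\lambda}}\,p.$$
Taking $\lambda=0$ proves (a).

*Part (b) for $\nu\ge1$.* The field $X=\chi\nabla^\perp\Phi(\cdot-z)$ is bounded in $H^r$ for every $r<2\gamma-2$, and hence in $H^{\gamma-\lambda}$ for $\lambda>0$. Interpolate between (4.3) and $\|\mu_x\|_{H^{-3/2}}\lesssim W$. For $\lambda=\epsilon(\gamma-3/2)/2$ this gives $\|\mu_x\|^2_{H^{\lambda-\gamma}}\lesssim(W/p)^\epsilon p^2$, as required.

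*Part (b) for $\nu<1$.* Choose $\chi_1\in C_c^\infty(B_7)$ equal to one on $B_6$, and put $v=\chi_1g_x$. This function vanishes on $E$. It belongs to $H^{\gamma+1/2}$, because $\gamma+1/2<2\gamma-1$.

The function $|\xi|^{2\gamma}\hat\Psi(\xi)-1$ is bounded and rapidly decreasing, and $[A,\chi_1]$ maps $H^\gamma$ to $H^{1-\gamma}$. Thus (4.3) gives
$$Av=\chi_1\mu_x+F,\qquad \|F\|_{H^{1-\gamma}}\lesssim p.$$
Translate $z$ to the origin, and take $b$ and $Y$ as in Lemma 4.3. Scaling on each annulus and the Cauchy–Schwarz inequality give
$$\sum_t\big(\||y|^{-b}v_t\|_{H^{\gamma-1}}+\|Y\cdot\nabla v_t\|_{H^{\gamma-1}}\big)\lesssim\sum_{t\lesssim1}t^{1-b/2}\epsilon_t\lesssim\mathcal E(v)^{1/2}.$$

Every $v_t$ vanishes on $E$, so the only atom of $\mu_x$ that contributes to (4.7) is the one at $x$. Consequently,
$$\mathcal E(v)\lesssim\operatorname{dist}(x,E)^{-b}p^2+p\,\mathcal E(v)^{1/2}.$$
Lemma 4.2 now yields $\mathcal E(v)\lesssim p^{2-b/\nu}\lesssim p^{2-\iota}$. If $Y$ is supported in the support of $\chi$, then (4.8) gives
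$$|Q_x(Y)|=|\langle Av-F,Y\cdot\nabla v\rangle|\lesssim p^{2-\iota}.$$

Split $X$ smoothly at distance $\varrho=(p/W)^{2/(2\nu-1)}$ from $z$. The inner part is $O(\varrho^{2\nu-1})$, and $|\nabla g_x|\lesssim W$. This part therefore contributes $O(W^2\varrho^{2\nu-1})=O(p^2)$. The outer part equals $\varrho^{-(2-2\nu-b)}Y$ for an admissible $Y$. Choosing $b$ close enough to $2-2\nu$ completes the proof. ∎

### 4.4. Proof of Theorem 3.1

Put $K=\max\{2,N\mathcal S\}$. By Theorem 3.2, $K\asymp N\mathcal S$. We may assume that $N$ is large and $K\le\log N$, since otherwise the conclusion already holds. Below, $C$ denotes constants depending only on $\phi$.

**Step 1: Selection of cells.** Centre cells at the points of a maximal $20h$-separated subset of $\Lambda$. This gives $M\asymp h^{-2}$ disjoint cells. By Markov's inequality, at least half of them satisfy
$$|E\cap B_9|\lesssim N,\qquad \int_{B_9}W^2\lesssim K. \tag{4.10}$$

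Let $\eta=cK^{-1/2}$. Suppose that, in $M/4$ of the cells, every point of $B_1$ lies within $\eta$ of $E$. Then $\Lambda$ contains $\gtrsim M\eta^{-2}$ points with separation $\gtrsim h\eta$. By (4.1), $N\mathcal S\gtrsim\eta^{-2}$, which is false if $c$ is small.

Hence at least $M/4$ cells satisfy (4.10) and have a point $y_0\in B_1$ with $\operatorname{dist}(y_0,E)>\eta$. Fix one of these cells.

**Step 2: A function with nonzero gradient at a node.** Let $\mathcal W$ consist of the functions
$$w=\sum_{z\in E\cap B_9}c_z\Phi(\cdot-z)+r,\qquad \sum_z|c_z|+\|r\|_{H^{\gamma+2}(B_7)}\le1,$$
that vanish on $E\cap B_7$. Put
$$\beta=\sup\{|\nabla w(z)|:\ w\in\mathcal W,\ z\in E\cap B_3\}.$$
We claim that $\beta\ge K^{-C}$.

Let $\delta=c_1\eta^{2\nu}$ with $c_1$ small. Suppose that $x\in B_2$ and $\operatorname{dist}(x,E)\ge\delta$. Subtract from $g_x$ the product of $\Phi(\cdot-x)$ and a standard bump that is supported in $B(x,\delta/2)$ and equals one on $B(x,\delta/4)$. The result belongs to $CW(x)\delta^{-C}\mathcal W$, and it agrees with $g_x$ near the nodes. Thus $|\nabla g_x(z)|\lesssim\beta W(x)\delta^{-C}$ for $z\in E\cap B_3$.

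Apply (4.6) and Lemma 4.4(a) to smooth fields that are supported in $B_3$ and constant on $B_2$. For these $x$ we obtain
$$|\nabla p^2(x)|\lesssim p^2(x)+\beta\delta^{-C}W(x)^2.$$
At the other points of $B_2$, (4.5) gives $p^2\lesssim\delta$.

By Fubini's theorem and (4.10), there is $x'\in B_\delta$ with $\int_0^1W(x'+ty_0)^2dt\lesssim K\delta^{-2}$. This segment starts within $\delta$ of the node $0$, and it ends at distance at least $\eta/2$ from $E$. Apply Gronwall's inequality from the last time at which it is within $\delta$ of $E$. By (4.5),
$$\eta^{2\nu}\lesssim p^2(x'+y_0)\lesssim\delta+\beta K\delta^{-C}.$$
For small $c_1$, the claim follows.

**Step 3: The nodes fill an arc.** Choose $w\in\mathcal W$ and $z_*\in E\cap B_3$ with $|\nabla w(z_*)|\ge\beta/2$. Put $X=\chi\nabla^\perp w$ and $\theta=\min\{2\nu-1,1/2\}$. On $B_7$ we have
$$\|w\|_{C^{1,\theta}}\lesssim1,\qquad \|g_x\|_{C^{1,\theta}}\lesssim W(x).$$

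For $z\in E\cap B_5$, let $d_z$ be the smaller of $1$ and the distance from $z$ to its nearest neighbour in $E$. If $d_z<1$, both $w$ and $g_x$ vanish at $z$ and at that neighbour. By Rolle's theorem, their derivatives at $z$ in the direction of the neighbour are $O(d_z^\theta)$ and $O(W(x)d_z^\theta)$, respectively. Since $\nabla^\perp w\cdot\nabla g_x$ is a determinant of the two gradients,
$$|X(z)\cdot\nabla g_x(z)|\lesssim W(x)d_z^\theta.$$
This bound is trivial if $d_z=1$.

The discs $B(z,d_z/2)$ are disjoint, so $\sum d_z^2\lesssim1$. Hölder's inequality then gives $\sum d_z^{2\theta}\lesssim N^{1-\theta}$. Combining (4.4), (4.6) and both parts of Lemma 4.4, we obtain
$$|X\cdot\nabla p^2|\lesssim W^\epsilon p^{2-\iota-\epsilon}+N^{-\theta/2}W^2\qquad\text{on }B_4. \tag{4.11}$$
At the nodes the left side is zero. Because $\nu>1/2$, we have $\nu\iota<1$. Fix $\epsilon>0$ so small that
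$$1-\epsilon(\nu+1)>\nu(\iota+\epsilon). \tag{4.12}$$
This also implies $\iota+\epsilon<2$.

Rotate coordinates so that $\nabla w(z_*)=(0,L)$, where $L\ge\beta/2$. There is a radius $\rho=K^{-C}\le1$ such that
$$|\nabla w-(0,L)|\le L/10\qquad\text{on }B(z_*,\rho).$$
Set $\ell=N^{-\theta/(8\nu+6)}$ and $\delta_1=\ell^{2\nu+1}$. Note that $\ell=o(\rho)$ as $N\to\infty$.

Let $z=(z_1,z_2)$ be any node in $B(z_*,\rho/2)$. For $|\tau|\le\delta_1$, the level set of $w$ through $z+(0,\tau)$ contains a graph $\Gamma_\tau$ over $[z_1,z_1+\ell]$, with slope at most $1/9$. The parametrization of these graphs by the first coordinate and $\tau$ has Jacobian comparable to one. Hence some $\tau$ satisfies $\int_{\Gamma_\tau}W^2\lesssim K/\delta_1$.

Let $\bar p$ be the maximum of $p$ on this graph. At its initial point, $p^2\lesssim\delta_1$. The field $X$ is tangent to the graph and has length $\gtrsim\beta$ there. Integrating (4.11) and using Hölder's inequality, we find
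$$\bar p^{\,2}\lesssim\ell^{2\nu+1}+K^C\ell^{1-\epsilon(\nu+1)}\,\bar p^{\,2-\iota-\epsilon}+K^C\ell^{2\nu+2}.$$
Since $K\le\log N$, condition (4.12) implies $\bar p=o(\ell^\nu)$, uniformly in $\Lambda$ and $z$. By (4.5), the endpoint of $\Gamma_\tau$ lies within $o(\ell)$ of a node $z'$. For large $N$, therefore,
$$z_1'-z_1\ge\ell/2,\qquad |z'-z|\le2\ell.$$

Start at $z_*$ and repeat this step. We obtain a chain of $\gtrsim\rho/\ell$ nodes. For each $t\in[\ell,\rho]$, this chain contains $\gtrsim\rho/t$ points that are $t$-separated.

**Step 4: Summation over scales.** Such a chain exists in at least $M/4$ cells, with the same $\rho$ and $\ell$. Thus $e_k\gtrsim hM\rho/k$ for $M\le k\le cM\rho/\ell$. Theorem 3.2 gives
$$K\ge N\mathcal S\gtrsim\frac Nn\,h^2M^2\rho^2\sum_{M\le k\le cM\rho/\ell}\frac1k\gtrsim K^{-C}\log N.$$
Hence $K\gtrsim(\log N)^{1/(C+1)}$, which proves the theorem. ∎

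### 4.5. Proof of Theorem 3.3

We use complex scalars. For either family of nodes, label the vertices of the $a$th polygon by $x_{a,l}$, and put
$$f[a,j]=\frac1m\sum_{l=0}^{m-1}f(x_{a,l})e^{-2\pi ijl/m},\qquad -m/2<j\le m/2.$$

Consider first a ring grid. Write $I=I_{\Lambda_{h,m}}$, and put $t_{a,j}=(1/h+|j|/\rho_a)^{-1}$ for $j\in\mathbb Z$. The circles $\Gamma_a=\{R_\theta z_a\}$ are $h$-separated.

Let $b_{a,j}$ be $e^{ij\theta}$ times a smooth $R_\theta$-invariant bump that equals one on $\Gamma_a$ and is supported within $t_{a,j}/4$ of it. Then $b_{a,j}[a',j']=\delta_{aa'}\delta_{jj'}$, and (P4) gives
$$\|b_{a,j}\|_{r,h}^2\lesssim\rho_at_{a,j}^{d-1-2r}\qquad(r\ge0). \tag{4.13}$$

**Lemma 4.5.** *If $d/2<s\le\gamma$, then $\|If\|_{H^s}\lesssim\|f\|_{H^s}$, uniformly in $h$ and $m$.*

*Proof.* *A trace inequality.* We first show that, for $r>d/2$,
$$\sum_{a,j}\rho_at_{a,j}^{d-1-2r}|f[a,j]|^2\lesssim\|f\|_{r,h}^2. \tag{4.14}$$

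Let $g$ be a spherical polynomial of degree at most $L$, where $L\ge1/h$. Apply (P3) to points with spacing $\asymp1/L$ on the circles, and average over the rotations $R_\theta$. This gives $\sum_a\int_{\Gamma_a}|g|^2\lesssim L^{d-1}\|g\|^2$.

The circles have curvature at most $1/h$. The $q$th arclength derivative of $g$ is thus $O(\sum_{i\le q}h^{i-q}|\nabla^ig|)$. In turn, $|\nabla^ig|$ is controlled by derivatives of order at most $i$ along infinitesimal rotations. These derivatives are polynomials of degree at most $L$, with norm $O(L^i\|g\|)$. If $\lambda_{a,j}(g)$ denotes the $j$th Fourier coefficient of $\theta\mapsto g(R_\theta z_a)$, we conclude that
$$\sum_a\sum_{j\in\mathbb Z}\rho_a\big(1+(Lt_{a,j})^{-2q}\big)|\lambda_{a,j}(g)|^2\lesssim L^{d-1}\|g\|^2.$$

Put $r'=r-(d-1)/2>1/2$, and fix $q>r'$. Split $f=\sum_Lf_L$ into dyadic blocks of degrees, with $L=2^i/h$ and $i\ge0$. By the Cauchy–Schwarz inequality,
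$$t_{a,j}^{-2r'}|\lambda_{a,j}(f)|^2\lesssim\sum_LL^{2r'}\big(1+(Lt_{a,j})^{-2q}\big)|\lambda_{a,j}(f_L)|^2.$$
This proves (4.14) with $\lambda_{a,j}(f)$, $j\in\mathbb Z$, in place of $f[a,j]$. Finally, $f[a,j]=\sum_l\lambda_{a,j+lm}(f)$, and $t_{a,j+lm}\le3t_{a,j}/|l|$ for $l\ne0$. Since $2r'>1$, another application of Cauchy–Schwarz gives (4.14).

*A kernel that decouples the circles.* Let $F$ be the convolution of $(1+\xi^2)^{-\gamma}$ with an even nonnegative Schwartz function of integral one whose Fourier transform is supported in $[-1/2,1/2]$. Then $F(\xi)\asymp(1+\xi^2)^{-\gamma}$, and $\xi^{2\gamma}F(\xi)\to1$ as $\xi\to\infty$. Define a zonal kernel $\varphi$ by
$$\hat\varphi_k=c_\phi h^{2\gamma}F\big(h\sqrt{k(k+d-1)}\big)\asymp(k+1/h)^{-2\gamma}.$$
By finite propagation speed for the wave equation [17], $\varphi$ vanishes at distances greater than $h/2$.

The representers of the functionals $f[a,j]$ in the native space of $\varphi$ are mutually orthogonal. For different circles this follows from the support, and on one circle it follows from cyclic symmetry. Testing against $b_{a,j}$ shows that their squared norms are $\gtrsim(\rho_at_{a,j}^{d-1-2\gamma})^{-1}$.

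Let $I_\varphi$ denote interpolation with $\varphi$, and put $r=2\gamma-s$. By (4.14),
$$|\langle I_\varphi f,g\rangle_\varphi|\lesssim\sum_{a,j}\rho_at_{a,j}^{d-1-2\gamma}|f[a,j]|\,|g[a,j]|\lesssim\|f\|_{r,h}\|g\|_{s,h}.$$
Thus $I_\varphi$ is uniformly bounded in $\|\cdot\|_{r,h}$.

*Return to $\phi$.* Let $\mathcal M$ be the multiplier with symbol $\hat\varphi_k/\hat\phi_k$. For $f\in H^r$ put $u=f-If$. Then $u\in H^r$, because $r<2\gamma-d/2$. Since $\mathcal M\phi_x=\varphi_x$ and $u$ vanishes at the nodes,
$$u=(1-I_\varphi)\big(\mathcal Mf+(1-\mathcal M)u\big).$$
We have $\|\mathcal Mf\|_{r,h}\lesssim\|f\|_{H^r}$, because $r\le2\gamma$. The symbol of $\mathcal M$ is bounded and tends to one as $kh\to\infty$, uniformly in $h$. For every $\epsilon>0$, therefore,
$$\|u\|_{r,h}\lesssim\|f\|_{H^r}+\epsilon\|u\|_{r,h}+C_\epsilon h^{-r}\|u\|.$$
Absorb the second term, and apply (P2) to the third. This proves that $I$ is uniformly bounded on $H^r$. Since $I$ is self-adjoint for $\langle\cdot,\cdot\rangle_\phi$, duality gives the same on $H^{2\gamma-r}=H^s$. ∎

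*Proof of Theorem 3.3(i).* The fitting estimate follows from Lemma 4.5 and (P1) if $s\le\gamma$, and from (P2) otherwise.

Using the discrete Fourier basis in the space of data, we have
$$\mathcal S=\frac1m\sum_{a,j}\|Ib_{a,j}\|^2.$$
Fix $r$ with $d/2<r<\min\{\gamma,(d+1)/2\}$. The fitting estimate gives $\|Ib_{a,j}\|\lesssim h^r\|b_{a,j}\|_{r,h}$.

The rotation $R_{2\pi/m}$ multiplies $Ib_{a,j}$ by $e^{2\pi ij/m}$. This function therefore contains only angular frequencies congruent to $j$ modulo $m$, and hence only degrees $k\ge|j|$. Lemma 4.5 gives $\|Ib_{a,j}\|\lesssim(1+|j|)^{-r}\|b_{a,j}\|_{r,h}$.

Put $\tau_j=(1/h+|j|)^{-1}$, so that $t_{a,j}\ge\rho_a\tau_j$. The two bounds and (4.13) yield
$$\|Ib_{a,j}\|^2\lesssim\tau_j^{2r}\rho_at_{a,j}^{d-1-2r}\le\tau_j^{d-1}\rho_a^{d-2r}.$$
There are $O(th^{1-d})$ circles with $\rho_a\le t$. Since $2r-d<1$, it follows that $\sum_a\rho_a^{d-2r}\lesssim h^{1-d}$. Finally, $\sum_j\tau_j^{d-1}$ is $O(h^{d-2})$ for $d\ge3$, and $O(\log(2+mh))$ for $d=2$. ∎

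*Proof of Theorem 3.3(ii).* By (P2), $\mathcal F_s(Z)\lesssim h^s$. Each Lagrange function of $Z$ is the interpolant of a bump of radius $h/2$. By (P2) and (P4), it has norm $O(h)$. Hence $\mathcal S(Z)\lesssim1$.

Fix $Z=\{z_a\}$ and $m$, and let $\epsilon\to0$. As a basis of the interpolation space take
$$v_{a,0}=\frac1m\sum_l\phi_{x_{a,l}},\qquad v_{a,j}=\frac{\epsilon^{-2\nu}}m\sum_le^{2\pi ijl/m}\phi_{x_{a,l}}\quad(j\ne0).$$
Recall that $\phi(x\cdot y)$ equals $-c|x-y|^{2\nu}$ plus a $C^2$ kernel, where $c>0$ and $2\nu\le1$. Thus $v_{a,0}\to\phi_{z_a}$ uniformly.

For $j\ne0$, the functions $v_{a,j}$ are uniformly bounded. They converge locally uniformly away from $z_a$ to a limit $v^0_{a,j}$. This limit is zero unless $\nu=1/2$ and $j=\pm1$. In that case it is a bounded linear combination of the first derivatives of $z\mapsto\phi_z$ at $z_a$. We set $v^0_{a,j}(z_a)=0$.

By cyclic symmetry, $v_{a,j}[a,j']=0$ for $j'\ne j$. For $j\ne0$,
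$$v_{a,j}[a,j]\longrightarrow D_j=-\frac cm\sum_l|1-e^{2\pi il/m}|^{2\nu}e^{2\pi ijl/m}.$$
All nonconstant Fourier coefficients of $-|1-e^{i\theta}|^{2\nu}$ are positive. Hence $D_j>0$, and $D_{\pm1}\gtrsim1$ uniformly in $m$.

The limiting interpolation matrix is therefore block triangular and invertible. Consequently, the map from data to interpolants converges, as an operator into $L^2$, to
$$y\longmapsto\sum_ay[a,0]\,u_a^Z+\sum_a\sum_{j=\pm1}\frac{y[a,j]}{D_j}\big(v^0_{a,j}-I_Zv^0_{a,j}\big), \tag{4.15}$$
where $u_a^Z$ are the Lagrange functions of $Z$. The unit ball of $H^s$ is bounded and equicontinuous in the uniform norm, so $\mathcal F_s(Z_{m,\epsilon})\to\mathcal F_s(Z)$.

It remains to bound the last functions in (4.15) when $\gamma=3/2$. Split $\phi=\psi+(\phi-\psi)$ as in Lemma 4.1. A first derivative of $\psi$ is bounded, is supported within $h$ of $z_a$, and vanishes on $Z$ under our convention. It contributes $O(h)$.

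A first derivative of $\phi-\psi$ vanishes at $z_a$ by symmetry. Its squared $H^{3/2}$ norm is
$$\lesssim\sum_k(1+k)^6|\hat\phi_k-\hat\psi_k|^2\lesssim\sum_k(1+kh)^{-4}\lesssim h^{-1}.$$
By (P2), its interpolation error is also $O(h)$. Therefore
$$\lim_{\epsilon\to0}\mathcal S(Z_{m,\epsilon})\lesssim\frac{\mathcal S(Z)+|Z|h^2}m\lesssim\frac1m.\qquad∎$$

### 4.6. Proof of Corollary 3.4

A bump in the largest hole gives $\mathcal F_s(\Lambda)\gtrsim h_\Lambda^s$. By (2.2) and Theorem 3.2, every $\Lambda$ with at most $n$ nodes satisfies
$$\mathcal R_s(\Lambda)\gtrsim h_\Lambda^{2s}+(nh_\Lambda^d)^{-1}\gtrsim n^{-2s/(2s+d)}.$$

Now let $d=2$ and $\gamma>3/2$. If $h_\Lambda>h_0$ or $N_\Lambda\le n^{1/2}$, then $\mathcal R_s(\Lambda)\gtrsim n^{-1/2}$. This exceeds the asserted lower bound for large $n$, because $s>1$. Otherwise, Theorem 3.1 gives
$$\mathcal R_s(\Lambda)\gtrsim h_\Lambda^{2s}+\frac{\log^\kappa n}{nh_\Lambda^2}\gtrsim\Big(\frac{\log^\kappa n}n\Big)^{s/(s+1)}.$$

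For the upper bounds, apply Theorem 3.3 with a small constant $c>0$ and the following choices.

- If $d\ge3$, use a ring grid with $h=n^{-1/(2s+d)}$ and $m=\lfloor cnh^{d-1}\rfloor$.
- If $d=2$ and $\gamma\le3/2$, use polygon clusters with $h=n^{-1/(2s+2)}$ and $m=\lfloor cnh^2\rfloor$.
- If $d=2$ and $\gamma>3/2$, use a ring grid with $h=(\log n/n)^{1/(2s+2)}$ and $m=\lfloor cnh\rfloor$.

For large $n$, each choice is admissible and has at most $n$ nodes. Substitution in (2.2) completes the proof. ∎
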